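# The ancilla cost of Heisenberg-limited learning of Hubbard Hamiltonians with local number-conserving gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirani and Hayden showed that a Hubbard Hamiltonian on a bounded-degree graph with $N$ sites can be learned to error $\varepsilon$ in evolution time $\mathcal O(1/\varepsilon)$, robustly against constant state preparation and measurement (SPAM) error, using $\mathcal O(N)$ ancilla modes. They asked whether the ancillae can be removed. Pair-creation gates on every edge remove them. We determine the optimal worst-case evolution time when ancillae and pair creation are confined to a set $S$ of reference sites and all other gates conserve particle number. Gates act on disjoint pairs of neighboring sites, regrouped a bounded number of times per experiment. With fermionic linear optics, constant adversarial SPAM error and no mid-circuit measurement, the time is $\Theta((1+\rho)/\varepsilon)$, where $\rho$ is the largest distance to $S$. Keeping the earlier guarantees therefore requires $\Omega(N)$ reference sites. Without SPAM error the time is $\Theta(\sqrt{1+R}/\varepsilon)$, where $R$ is the largest effective resistance to $S$, even with mid-circuit measurement and feedback. Having only one ancilla then costs a factor $\sqrt N$ on a chain, $\sqrt{\log N}$ on a square grid, and a constant on a cubic grid. Non-Gaussian gates controlled by a shared qubit register reduce this factor to a constant on square grids of side $4^m$, and to $\Theta(\log^{3/2}N)$ on a chain when $\varepsilon\le N^{-1/2}$.

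## I. Introduction

Several families of many-body Hamiltonians can be learned from their dynamics in a total evolution time $\mathcal O(1/\varepsilon)$ that does not grow with the system. This was shown for qubits [1], for bosons [2], and for the Fermi–Hubbard model with real hopping and no chemical potential [3]. Mirani and Hayden [4] added complex hopping and site-dependent chemical potentials. Their protocol uses $\mathcal O(N)$ ancilla modes. They proposed eliminating these, perhaps by measuring linear combinations of the coefficients.

An ancilla supplies a phase reference for particle number [5], and so does a gate that creates a pair of fermions. Christensen and Zhao use pair creation and at most one ancilla to learn a free-fermion unitary, at a cost polynomial in its size [6]. Möbus, Stilck França and Rouzé use pair creation to learn local fermionic Lindbladians without ancillae at the standard quantum limit. They also note that number-conserving experiments cannot detect a uniform chemical potential [7, Remark 5.2]. Some reference is thus necessary. Since the native gates of an optical lattice are local and conserve atom number, we ask how many references are needed, and where.

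The answer depends on the geometry. With one reference site and a sufficiently large constant number of gate regroupings per experiment, the optimal evolution time is $1/\varepsilon$ times the following factor, up to constants.

| Operations | Chain | Square grid | Cubic grid |
|---|---|---|---|
| Linear optics, constant SPAM error | $N$ | $N^{1/2}$ | $N^{1/3}$ |
| Linear optics, ideal | $N^{1/2}$ | $\log^{1/2}N$ | $1$ |
| Non-Gaussian gates and a shared register, ideal | $\log^{3/2}N$ (for $\varepsilon\le N^{-1/2}$) | $1$ (side $4^m$) | $1$ |

The lower bounds come from one gauge transformation, which replaces a chemical potential by its gradient. The three rows correspond to the $\ell^\infty$, $\ell^2$ and $\ell^1$ norms of that gradient. Earlier lower bounds concern protocols with little intermediate control [8, 9] or access through one probe [10]. Here every site can be controlled and measured, and the number of gates is unlimited.

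Each row has a classical relative. Clock synchronization is limited by graph distance under adversarial errors [11] and by effective resistance under independent errors [12, 13]. The factor $\log^{3/2}N$ is the error of the binary tree mechanism for private counting [14], recently proved optimal [15]. These results concern classical data and do not bound a learner who designs entangled, adaptive experiments. Such bounds are our main contribution.

We also draw on the slowly varying gauge transformations of Mermin–Wagner arguments [16] and on the band-limit approach to the Heisenberg limit [17]. The role of entanglement in estimating one sum of phases across a network was studied in [18, 19].

Section II A states the results. Sections II B and II C give the tools for the lower and upper bounds, and Sections II D to II F prove the three theorems. Section III lists open questions. Appendices A and B bound the errors of two subroutines.

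## II. Results

### A. Model and statement of results

Let $G=(V,E)$ be a connected graph of bounded degree with $N\ge2$ sites. Implied constants depend only on the degree bound. As in [4], the Hamiltonian is

$$H=\sum_{ij\in E,\,\sigma}\big(h_{ij\sigma}a^\dagger_{i\sigma}a_{j\sigma}+\text{h.c.}\big)+\sum_{i,\sigma}\omega_{i\sigma}n_{i\sigma}+\sum_i\xi_in_{i\uparrow}n_{i\downarrow},\tag{1}$$

with all coefficients of modulus at most $1$. A protocol *learns $H$ to error $\varepsilon$* if, for every such $H$, it estimates each coefficient with root-mean-square (RMS) error at most $\varepsilon$. We assume $\varepsilon\le1/6$.

Fix a nonempty set $S\subseteq V$ of *reference sites*. Each may carry any finite number of ancilla modes, on which $H$ does not act.

An experiment starts in an occupation basis state, runs through at most $D$ *stages*, and ends by measuring all occupations. A stage begins with the choice of a matching of $G$. The matched pairs and unmatched sites, together with their ancillae, are its *cells*. During the stage the learner performs any finite sequence of these operations:

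1. Evolve under $e^{-iHt}$ for some $t\ge0$.
2. Apply a fermionic linear optics (FLO) unitary to a cell. It must conserve particle number unless the cell contains a reference site.
3. Measure the occupation of a mode, and optionally refill or empty it.

An *FLO protocol* is a finite sequence of experiments. Every choice may be random and may depend on all earlier outcomes. We write $T$ for the maximum total evolution time. The protocol of [4] has $S=V$ and $D=1$.

A *general protocol* also has a register of qubits, which carry no particles and are accessible from every cell. It may measure the register. In item 2 it may apply any unitary on the register and one cell that conserves the particle number of the cell, or only its parity if the cell contains a reference site.

For SPAM error, consider FLO protocols that measure only at the ends of experiments, as in [4]. Such a protocol is *$\delta$-robust* if its guarantee survives an unknown FLO unitary before each final measurement. This unitary may vary between experiments, and its rotation matrix $\Lambda$ on the Majorana operators satisfies $\|\Lambda-I\|\le\delta$. It changes the Majorana covariance matrix by at most $2\delta$ in norm, and hence each mean occupation by at most $\delta$.

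Giving each edge unit resistance, define

$$\rho=\max_i\operatorname{dist}(i,S),\qquad R=\max_iR_{\rm eff}(i,S).$$

**Theorem 1.** *Every $\delta$-robust FLO protocol that learns $H$ to error $\varepsilon$ has*
$$T\ge\frac{\delta\rho}{6D\varepsilon}.$$
*There is a $\frac1{16}$-robust FLO protocol with $D=1$ and $T=\mathcal O((1+\rho)/\varepsilon)$. It uses $\mathcal O(\log^2((1+\rho)/\varepsilon))$ experiments and $\mathcal O(N(1+\rho)^2/\varepsilon^2)$ gates. If $S=V$, its ancillae can all be replaced by pair-creation gates along edges.*

For constant $D$ and $\delta>0$, time $\mathcal O(1/\varepsilon)$ forces $\rho=\mathcal O(1)$ and so $|S|=\Omega(N)$. With number-conserving gates, the ancilla count of [4] is therefore optimal in this class.

**Theorem 2.** *(a) Every FLO protocol that learns $H$ to error $\varepsilon$ has*
$$T\ge\frac1\varepsilon\max\Big\{\frac18,\frac{\sqrt R}{16D}\Big\}.$$
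*Without SPAM error, $T=\mathcal O(\sqrt{1+R}/\varepsilon)$ is achievable with $D=1$.*

*(b) Let $G$ be the grid $\{1,\dots,L\}^d$, let $1\le A\le N$, and put $\ell=(N/A)^{1/d}$. Without SPAM error, and with the best placement of at most $A$ reference sites, the optimal time for FLO protocols with at most $D$ stages is*
$$\Theta\Big(\frac1\varepsilon\Big[1+\frac{\sqrt{g_d(\ell)}}D\Big]\Big),\qquad g_1(\ell)=\ell,\quad g_2(\ell)=1+\log\ell,\quad g_d(\ell)=1\ \ (d\ge3).$$

With one ancilla and ideal linear optics, $T$ and $D$ can thus both be independent of the grid size exactly when $d\ge3$.

**Theorem 3.** *Consider general protocols with one reference site and no SPAM error.*

*(a) On a chain, once $\min\{N,\varepsilon^{-2}\}$ exceeds a constant, learning $H$ to error $\varepsilon$ requires*
$$T=\Omega\Big(\frac{\log^{3/2}\min\{N,\varepsilon^{-2}\}}{D\varepsilon}\Big).$$
*Time $\mathcal O(\varepsilon^{-1}\log^{3/2}N)$ is achievable with $D=\mathcal O(1)$.*

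*(b) On a square grid of side $4^m$, time $\mathcal O(1/\varepsilon)$ is achievable with $D=\mathcal O(1)$.*

Apart from the last claim of Theorem 1, all our protocols use one ancilla per reference site and only number-conserving gates. Those of Theorems 2 and 3 use $\operatorname{polylog}(N/\varepsilon)$ experiments and $\operatorname{poly}(N/\varepsilon)$ gates.

### B. Moving the chemical potential onto the edges

For $\theta\in\mathbb R^V$, put $Q(\theta)=\sum_i\theta_i(n_{i\uparrow}+n_{i\downarrow})$, and let $\nabla\theta\in\mathbb R^E$ list the differences of $\theta$ across edges. We call a unitary $e^{-iQ(c)}$ a *kick*. A *branch* is a complete measurement record.

In the lower bounds we fix the learner's random seed. This loses nothing, since each proof either compares two output distributions seed by seed or bounds an error averaged over a prior.

**Lemma 1.** *Let $\theta$ vanish on $S$. A general protocol has the same outcome distribution under $H=Q(\theta)$ as it has under $H=0$ with certain kicks inserted. The kick vectors $c$ are linear functions of $\theta$, determined by the preceding outcomes. On every branch, the kicks in an experiment of duration $t$ satisfy*
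$$\sum\|c\|_p\le2Dt\,\|\nabla\theta\|_p\qquad(p=1,2,\infty).\tag{2}$$

*Proof.* For a matching $\mathcal M$, choose a representative site in each cell, taking a reference site when there is one. Let $\theta^{\mathcal M}_i$ be the value of $\theta$ at the representative of the cell of $i$. Each matched edge contributes at most one nonzero entry to $\theta-\theta^{\mathcal M}$, so $\|\theta-\theta^{\mathcal M}\|_p\le\|\nabla\theta\|_p$.

The operator $Q(\theta^{\mathcal M})$ vanishes on cells containing a reference site. On every other cell it is a multiple of the particle number. It therefore commutes with all gates and measurements in the stage.

Pass to the frame in which the state, after evolution time $s$ in the current experiment, is multiplied by $e^{isQ(\theta^{\mathcal M})}$. Gates and measurements are unchanged. Refilling or emptying a measured mode acquires a phase fixed by the branch.

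Evolution for time $\tau$ becomes a kick with $c=\tau(\theta-\theta^{\mathcal M})$. Changing the matching to $\mathcal M'$ at time $s$ gives a kick with $c=s(\theta^{\mathcal M}-\theta^{\mathcal M'})$, of norm at most $2t\|\nabla\theta\|_p$. There are at most $D-1$ such changes, which gives (2). After the final measurement the frame operator acts as a phase and can be dropped. ∎

### C. Learning within a cell

We use the reshaping method of [1–4]. Fix a matching and an orthonormal basis of modes in each cell. Replace evolution for time $t$ by $\prod_{k=1}^rU_k^\dagger e^{-iHt/r}U_k$, where each $U_k$ applies independent uniform phase shifts to these modes.

The average $H_{\rm eff}=\mathbb E\,U_k^\dagger HU_k$ is the diagonal part of $H$ in the corresponding occupation basis. It is a sum of terms on single cells. Appendix A shows that the reshaped evolution reproduces $e^{-iH_{\rm eff}t}$ with error $\mathcal O(t^2/r)$ for even observables of unit norm on one cell, and with error $\mathcal O(N^2t^2/r)$ in trace distance.

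Now take two basis modes $u,v$. Split one particle equally between them with a beamsplitter, evolve under $H_{\rm eff}$, and recombine with a phase $\varphi$. The outcome $X=n_u-n_v=\pm1$ has mean $\cos(xt-\varphi)$, where $x$ is the energy difference between the two configurations. With all other modes empty unless stated, this Ramsey experiment gives the following frequencies.

| | Modes $u,v$ | Frequency $x$ |
|---|---|---|
| (i) | $(i,\sigma)$ and $(j,\sigma)$ | $\omega_{i\sigma}-\omega_{j\sigma}$ |
| (ii) | $(i,\sigma)$ and an ancilla at $i$ | $\omega_{i\sigma}$ |
| (iii) | $(i,\uparrow)$ and $(j,\uparrow)$, with $(i,\downarrow)$ filled | $\omega_{i\uparrow}+\xi_i-\omega_{j\uparrow}$ |
| (iv) | $(a^\dagger_{i\sigma}\pm e^{i\alpha}a^\dagger_{j\sigma})/\sqrt2$ | $2\operatorname{Re}(e^{i\alpha}h_{ij\sigma})$ |

We will add many estimates together, so we must control their bias as well as their RMS error. Appendix B proves the following variant of robust phase estimation [20].

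**Lemma 2.** *Let $|x|\le3$, $0<\eta\le1$ and $2^K\ge3/\eta$. Suppose that for any $t$ and $\varphi$ we can sample $X\in[-1,1]$ whose mean, given the past, is within $1/4$ of $\cos(xt-\varphi)$. A nonadaptive estimator then attains RMS error $\mathcal O(\eta)$ with $\mathcal O(K^2)$ samples and total time $\mathcal O(1/\eta)$. If the samples are independent, take values $\pm1$, and have exactly this mean, its bias is $\mathcal O(4^{-K}\eta)$.*

Increasing $K$ thus suppresses the bias without changing the order of the evolution time.

The edges of $G$ split into $\mathcal O(1)$ matchings, and the cells of a matching can be treated in parallel. Experiments (i) and (iii) determine $\xi_i$, and (iv) with $\alpha=0,\pi/2$ determines $h_{ij\sigma}$. So all interactions and hopping amplitudes are learned in time $\mathcal O(1/\varepsilon)$, with $D=1$ and no reference. Only the chemical potentials remain.

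### D. Learning with SPAM error

**Lower bound of Theorem 1.** Assume $\rho\ge1$ and set $\theta_i=3\varepsilon\operatorname{dist}(i,S)/\rho$, so that $\|\nabla\theta\|_\infty\le3\varepsilon/\rho$. Apply Lemma 1.

There are no intermediate measurements, so every kick can be moved to the end of its experiment by conjugation. There it is an FLO unitary whose rotation matrix is within $\|c\|_\infty$ of the identity. By (2), the product of these unitaries has
$$\|\Lambda-I\|\le6DT\varepsilon/\rho.$$
For $D=1$ this error is a product of unitaries on single cells.

If $6DT\varepsilon/\rho\le\delta$, then $H=Q(\theta)$ without error gives exactly the same data as $H=0$ with an allowed error. At a site farthest from $S$, the two chemical potentials differ by $3\varepsilon$. No random variable is within RMS distance $\varepsilon$ of both values. ∎

**Upper bound of Theorem 1.** Run (i)–(iv) with $\eta$ a small multiple of $\varepsilon/(1+\rho)$ and the smallest allowed $K$. Taking $r=\mathcal O(1+t^2)$ makes the reshaping error in $\mathbb EX$ at most $1/8$. SPAM error with $\delta=1/16$ adds at most $1/8$, so Lemma 2 applies.

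Estimate $\omega_{i\sigma}$ by adding the differences (i) along a shortest path to $S$ and the value (ii) at its end. The triangle inequality bounds the RMS error by $\mathcal O((1+\rho)\eta)\le\varepsilon$. Summing $\mathcal O(Nr)$ gates over the schedule in Appendix B gives $\mathcal O(N/\eta^2)$ gates.

If $S=V$, replace (ii) by a Ramsey experiment between the vacuum and $a^\dagger_{i\sigma}a^\dagger_{j\sigma}|\mathrm{vac}\rangle$ on an edge $ij$. It uses pair-creation gates and the outcome $X=1-n_{i\sigma}-n_{j\sigma}$. Its frequency is $\omega_{i\sigma}+\omega_{j\sigma}$, which together with (i) determines $\omega_{i\sigma}$ without ancillae. ∎

### E. Learning with ideal linear optics

#### 1. The resistance lower bound

Under $H=0$ the state on every branch is pure and Gaussian, of either parity, because all three operations preserve this class [21]. Such a state satisfies
$$\operatorname{Var}Q(c)\le\|c\|_2^2.\tag{3}$$

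To see this, let $\Gamma$ be its Majorana covariance matrix, which is orthogonal, and let $\Gamma^{kl}$ be the $2\times2$ block for modes $k\ne l$. Wick's theorem gives
$$|\operatorname{Cov}(n_k,n_l)|=\tfrac14|\det\Gamma^{kl}|\le\tfrac18\|\Gamma^{kl}\|_F^2.$$
Orthogonality bounds the sum of the right side over $l$ by $1/4$. Since also $\operatorname{Var}n_k\le1/4$, the covariance matrix of the occupations has norm at most $1/2$. There are two modes per site, and (3) follows. In particular,
$$\big\|\big(e^{-iQ(c)}-e^{-i\langle Q(c)\rangle}\big)\psi\big\|\le\|c\|_2\|\psi\|.\tag{4}$$

We now use a hybrid argument [22] that allows adaptive choices. At any point of the protocol, let $\psi$ be the state under $H=0$. Let $B$ bound $\sum\|c\|_2$ over the remaining kicks on every continuation. Let $\mathcal U'$ and $\mathcal U$ be the isometries, with and without those kicks, that map a state to the direct sum of its final branch vectors. We claim that
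$$\|\mathcal U'\psi-\Phi\,\mathcal U\psi\|\le B\|\psi\|\tag{5}$$
for some $\Phi$ that multiplies each branch by a phase.

Induct backwards from the end of the protocol.

- A gate or refill is common to both isometries, so the inductive bound applies directly.
- At a measurement, the squared errors add over the outcomes, as do the squared norms of the projected states.
- At a kick, replace $e^{-iQ(c)}\psi$ by $e^{-i\langle Q(c)\rangle}\psi$. By (4) this costs at most $\|c\|_2\|\psi\|$, since the rest of $\mathcal U'$ is an isometry. Absorb the phase into $\Phi$ and apply the inductive bound with $B-\|c\|_2$.

This proves (5). With Lemma 1, the outcome distributions $p$ and $p'$ under $H=0$ and $H=Q(\theta)$ satisfy
$$d_{\rm TV}(p,p')\le\|\sqrt p-\sqrt{p'}\|_2\le2DT\|\nabla\theta\|_2.\tag{6}$$

Assume $R>0$ and choose $i$ with $R_{\rm eff}(i,S)=R$. Let $\theta$ be the voltage equal to $6\varepsilon$ at $i$ and $0$ on $S$. Then $0\le\theta\le1$ and $\|\nabla\theta\|_2=6\varepsilon/\sqrt R$ [23].

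Comparing the estimate of $\omega_{i\uparrow}$ with $3\varepsilon$ distinguishes the two Hamiltonians. By Chebyshev's inequality it fails with probability at most $1/9$ under each. Hence $7/9\le12DT\varepsilon/\sqrt R$, which gives $T\ge\sqrt R/(16D\varepsilon)$.

For the other term in Theorem 2(a), take $\theta=6\varepsilon\mathbf 1_{\{i\}}$ and regard each evolution step itself as a kick. Then (5) gives $7/9\le6\varepsilon T$. This bound also holds for general protocols, since (3) holds for every state when $c$ is supported on one site. ∎

#### 2. Learning through a network

A *network* is a multigraph on the sites and ancillae, whose edges we call *links*. It has *$\chi$ classes* if its links split into $\chi$ matchings, each of which allows the Ramsey experiment to be run on all its links at once. The energy of a flow $f$ is $\sum_ef_e^2$.

**Lemma 3.** *Suppose a network has $\chi$ classes and $\operatorname{poly}(N)$ links. Suppose every site has a unit flow to the ancillae of energy at most $W$, where $W\ge1$. Then the chemical potentials can be learned to error $\varepsilon$ in time $\mathcal O(\chi\sqrt W/\varepsilon)$.*

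*Proof.* Treat the two spins separately, and reshape in the site basis. First suppose that reshaping is exact. The frequency on a link $e=(u,v)$ is $x_e=\omega_u-\omega_v$, with $\omega=0$ on ancillae.

Apply Lemma 2 with independent randomness for each link. The estimates $\hat x_e$ are then independent. Choose $K=\mathcal O(\log(N/\eta))$ so that $16^K$ exceeds the number of links. This ensures $4^{-K}\|f\|_1\le\|f\|_2$ for every flow.

For a unit flow from $i$ we have $\sum_ef_ex_e=\omega_i$. As in the classical method [12, 13], set $\hat\omega_i=\sum_ef_e\hat x_e$. Its variance and squared bias give
$$\mathbb E(\hat\omega_i-\omega_i)^2=\mathcal O\big(\eta^2\|f\|_2^2+\eta^216^{-K}\|f\|_1^2\big)=\mathcal O(\eta^2W).$$
This is at most $\varepsilon^2/2$ when $\eta$ is a small multiple of $\varepsilon/\sqrt W$.

Clip the estimates to $[-1,1]$. Take $r=\operatorname{poly}(N/\eta)$ large enough that the whole record is within total variation distance $\varepsilon^2/8$ of the ideal one. This adds at most $\varepsilon^2/2$ to each mean squared error. ∎

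For Theorem 2(a), take the edges of $G$ and one link from each reference site to its ancilla. This network has $\mathcal O(1)$ classes, each needing one stage. The unit electrical current from $i$ to $S$ has energy at most $R$. It arrives in nonnegative amounts summing to $1$, so the ancilla links add at most $1$. Lemma 3 applies with $W=R+1$. ∎

#### 3. Grids with several stages

We now prove Theorem 2(b). If $|S|\le A$, some site lies at $\ell^\infty$ distance $m\ge(\ell-1)/2$ from $S$. The edge boundaries of the cubes of radii $0,\dots,m-1$ around it are disjoint cuts separating it from $S$. The Nash-Williams inequality [23] gives
$$R\ge\sum_{k<m}\frac1{2d(2k+1)^{d-1}}.$$
Thus $1+R=\Omega(g_d(\ell))$, and part (a) gives the lower bound.

The upper bound uses three standard facts.

- In a grid with all sides of order $n$, resistances between vertices are $\mathcal O(g_d(n))$ [13, 23].
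- Every permutation of a box with sides $\mathcal O(b)$ is a product of $\mathcal O(b)$ layers of disjoint swaps along edges [24].
- Bounded-degree graphs with Laplacian gap at least a constant $\lambda>0$ exist in every size [25]. On such an expander, a demand vector $y$ with zero sum is carried by a flow of energy at most $\|y\|_2^2/\lambda$.

Cut the grid into $\lfloor A^{1/d}\rfloor^d$ boxes with sides $\Theta(\ell)$, and put one reference site in each. For bounded $D$, part (a) and the first fact suffice.

Otherwise cut each box into a grid of blocks with sides in $[b,2b)$. Here $b$ is a small multiple of $D$, rounded down and capped at the shortest box side. Place an expander on each block. Join adjacent blocks by $b^d$ disjoint links, and join each reference site to its ancilla.

These links form $\mathcal O(1)$ classes. The links of a class, other than ancilla links, lie within disjoint blocks or disjoint unions of two adjacent blocks. Fermionic swaps are number-conserving FLO gates, and they bring the ends of all these links together and back in $\mathcal O(b)$ stages. Each experiment therefore fits in $D$ stages.

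Take a unit flow of least energy on the grid of blocks, from the block of $i$ to the block of the reference site. Divide each of its values equally among the corresponding $b^d$ links. This divides its energy by $b^d$.

The remaining demand in each block has zero sum. The total squared norm of these demands is at most a constant times the new energy, plus $\mathcal O(1)$ for the source and sink. Routing them through the expanders gives
$$W=\mathcal O\big(1+b^{-d}g_d(\lceil\ell/b\rceil)\big)=\mathcal O\big(1+g_d(\ell)/D^2\big).$$
Lemma 3 completes the proof. ∎

### F. Learning with non-Gaussian gates

#### 1. Upper bounds of Theorem 3

A general protocol can run a Ramsey experiment across a path of any length in $\mathcal O(1)$ stages. Let $u,v$ be the spin-up modes at its ends; the other spin is treated symmetrically. List the spin-down modes of the interior sites in order as $y_1,\dots,y_{2k}$. If needed, prepend the spin-down mode at the site of $u$ to make the count even. Fill the even-numbered modes, and consider two layers of swaps:
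$$(u,y_1),(y_2,y_3),\dots,(y_{2k},v),\qquad\text{then}\qquad(y_1,y_2),\dots,(y_{2k-1},y_{2k}).$$
Each layer takes one stage. If $u$ is filled and $v$ is empty, this pump moves the particle to $v$ and restores all the $y$ modes, up to a known sign.

Copy $n_u$ into a register qubit and run the pump controlled on that qubit. This transfers any one-particle state of $u,v$ to the qubit. Rotate the qubit, then undo the controlled pump and the copy. The result is any desired beamsplitter on the one-particle states. Empty the $y$ modes before evolving under $H$.

Links along vertex-disjoint paths therefore form one class in Lemma 3, with $D=\mathcal O(1)$.

*The chain.* Number the sites from $0$. For each $k$, link $j2^k$ to $(j+1)2^k$ for all even $j$ for which both sites exist. Each $k$ gives one class. Binary expansion joins every site, including the reference site, to site $0$ by $\mathcal O(\log N)$ links. So $\chi,W=\mathcal O(\log N)$, and $T=\mathcal O(\varepsilon^{-1}\log^{3/2}N)$.

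*The square grid.* Use coordinates $0,\dots,4^m-1$, and call the aligned squares of side $4^j$ the level-$j$ squares. The *terminal* of a level-$0$ square is its only site. For $j\ge1$, the terminals of a level-$j$ square are the $2^j$ points on its diagonal whose coordinates are odd multiples of $2^{j-1}$.

Connect the terminals of each square by an expander. For $j\ge1$, connect the $8\cdot2^j$ terminals of its sixteen subsquares to its own terminals, eight to each. Realize each connection by at most two straight links, along the row of one end and the column of the other. This at most doubles the energy of any flow.

Every terminal has $\mathcal O(1)$ connections, and those of a level-$j$ terminal stay inside its level-$\min\{j+1,m\}$ square. Each row or column contains terminals of at most one positive level, one per square of that level. Hence only $\mathcal O(1)$ links pass through any site. Intervals of bounded overlap split into boundedly many families of disjoint intervals, so treating rows and columns separately gives $\chi=\mathcal O(1)$.

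For a site $i$, let $\pi_j$ be uniform on the terminals of its level-$j$ square. Sending $\pi_j$ up to the next level costs energy $2^{-j}$ and produces a distribution of squared norm at most $8\cdot2^{-j}$. The expander turns this into $\pi_{j+1}$ at energy $\mathcal O(2^{-j})$.

These steps use distinct connections. Every site therefore has a flow of bounded energy to the same distribution $\pi_m$. Subtracting the flow of the reference site and adding its ancilla link gives $W=\mathcal O(1)$. Thus $T=\mathcal O(1/\varepsilon)$. ∎

#### 2. Lower bound of Theorem 3

Inequality (3) fails for non-Gaussian states, so we use an uncertainty principle instead. The variable conjugate to the potential drop on an edge is the time-integrated charge moved across it. Lemma 1 bounds this variable on every edge, while accurate estimation forces it to fluctuate on every length scale. The final recursion over a tree is in the spirit of the counting lower bound [15].

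Let $K$ be the largest integer with
$$4^K\le\min\{(N-1)/2,\ (64\pi\varepsilon)^{-2}\}.$$
By assumption $K\ge1$. Choose $\ell=4^K$ consecutive non-reference sites, label them $1,\dots,\ell$, and take $H=Q(\theta)$ with $\theta\in\mathbb R^\ell$ supported there.

*Step 1: a band limit.* Let $\Psi_\beta(\theta)$ be the final vector on branch $\beta$ of the kicked protocol in Lemma 1. Then $\sum_\beta\|\Psi_\beta(\theta)\|^2=1$ for all $\theta$.

Expanding every kick in the occupation basis writes $\Psi_\beta$ as a finite sum of terms $e^{-i\langle P,\theta\rangle}\phi_{\beta,P}$. A site holds at most two particles, so (2) gives $|\langle P,\theta\rangle|\le4DT\|\nabla\theta\|_1$ for all $\theta$. Define $J_j(P)=\sum_{i\ge j}P_i$. Taking $\theta=\mathbf 1_{[j,\ell]}$ shows that every frequency present satisfies $\|J(P)\|_\infty\le8DT$.

Draw $\theta$ from the density $F^2$, where $F(\theta)=\prod_i\cos(\pi\theta_i/2)$ on $[-1,1]^\ell$ and $F=0$ elsewhere. With $\mathcal F$ the unitary Fourier transform, define the probability density
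$$\mu(P)=\sum_\beta\|\mathcal F[F\Psi_\beta](P)\|^2.$$

Under the density $|\mathcal F F|^2$, the $P_i$ are independent and centered, with variance $\pi^2/4$. Doob's inequality bounds the mean of $\|J\|_\infty$ under this density by $\pi\sqrt\ell$.

For $s>0$, split $F=F_1+F_2$, where $F_1$ contains exactly the frequencies with $\|J\|_\infty\le s$. Then $F_1\Psi_\beta$ has no frequencies with $\|J\|_\infty>8DT+s$. Consequently
$$\mu\{\|J\|_\infty>8DT+s\}\le\sum_\beta\|F_2\Psi_\beta\|_{L^2}^2=\|F_2\|_{L^2}^2.$$
Integrating over $s$ yields
$$\mathbb E_\mu\|J\|_\infty\le8DT+\pi\sqrt\ell.\tag{7}$$

*Step 2: an uncertainty principle.* Let $\hat\theta_\beta$ be the estimates of $\omega_{1\uparrow},\dots,\omega_{\ell\uparrow}$ on branch $\beta$. Averaged over the prior, $\mathbb E\|\hat\theta-\theta\|_2^2\le\ell\varepsilon^2$. For $w\in\mathbb R^\ell$, put $\Delta_w^2=\mathbb E\langle w,\hat\theta-\theta\rangle^2$.

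Set $\psi_\beta(z)=(F\Psi_\beta)(\hat\theta_\beta+z)$. Translation changes a Fourier transform only by a phase, so $\mu=\sum_\beta\|\mathcal F\psi_\beta\|^2$. Plancherel's theorem gives $\sum_\beta\|\partial_w\mathcal F\psi_\beta\|_{L^2}^2=\Delta_w^2$. By Cauchy–Schwarz, $\int|\partial_w\mu|\le2\Delta_w$.

Suppose that $Y$ is Lipschitz and $Y(P+sw)=Y(P)+s$ for all $P$ and $s$. Let $Y_a$ be $Y$ clipped to $[-a,a]$. Then
$$\mu\{|Y|<a\}=\int(\partial_wY_a)\,\mu=-\int Y_a\,\partial_w\mu\le2a\Delta_w.$$
Integrating the complementary probability over $0\le a\le1/(2\Delta_w)$ gives
$$\mathbb E_\mu|Y|\ge\frac1{4\Delta_w}.\tag{8}$$

*Step 3: summing over scales.* Divide $[1,\ell]$ repeatedly into quarters, and write $M_I=\max_{j\in I}J_j$. To each resulting interval $I$ of length $n\ge4$, with consecutive quarters $I_1,\dots,I_4$, associate
$$w=\tfrac4n(\mathbf 1_{I_3}-\mathbf 1_{I_1}),\qquad w'=\tfrac4n(\mathbf 1_{I_4}-\mathbf 1_{I_2}).$$
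Shifting $P$ by $sw$ adds $s$ to $J$ on $I_2$ and leaves it unchanged on $I_4$. So (8) applies to $w$ and $Y=M_{I_2}-M_{I_4}$. It applies in the same way to $w'$ and $Y'=M_{I_3}-M_{I_1}$. Moreover,
$$M_I\ge\tfrac12\max\{M_{I_2},M_{I_4}\}+\tfrac12\max\{M_{I_1},M_{I_3}\}=\frac14\sum_{k=1}^4M_{I_k}+\frac{|Y|+|Y'|}4.$$

Give each of the two vectors of $I$ the weight $a_w=n/\ell$. Iterating down to single sites gives
$$2\,\mathbb E_\mu\|J\|_\infty\ge\mathbb E_\mu\Big[M_{[1,\ell]}-\frac1\ell\sum_jJ_j\Big]\ge\frac1{16}\sum_w\frac{a_w}{\Delta_w},\tag{9}$$
where the last sum runs over both vectors of every interval.

These vectors are mutually orthogonal, and $\|w\|_2^2=8/n$. Bessel's inequality therefore gives $\sum_wa_w\Delta_w^2\le8\varepsilon^2$. Since $\sum_wa_w=2K$, Hölder's inequality gives
$$\sum_w\frac{a_w}{\Delta_w}\ge\frac{(2K)^{3/2}}{\sqrt8\,\varepsilon}=\frac{K^{3/2}}\varepsilon.$$

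With (7) and (9), this shows $16DT+2\pi\sqrt\ell\ge K^{3/2}/(16\varepsilon)$. Our choice of $K$ ensures $2\pi\sqrt\ell\le1/(32\varepsilon)$. Hence
$$T\ge\frac{K^{3/2}}{512\,D\varepsilon},$$
which completes the proof of Theorem 3. ∎

## III. Discussion

The ancillae in [4] can be exchanged for pair creation, but the need for phase references remains. A robust linear-optics protocol with boundedly many stages and time $\mathcal O(1/\varepsilon)$ needs a reference within constant distance of every site. Without SPAM error, effective resistance replaces distance, and one ancilla suffices in three dimensions. The entire overhead falls on the chemical potentials, since hopping amplitudes and interactions need no reference.

The lower bounds are worst-case statements whose hard instances have no hopping. A promise of strong hopping would let the Hamiltonian itself transport particles, and we have not determined the optimal time under that promise.

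Two further questions are open. The protocols of Theorems 2 and 3 use more experiments and more gates per site as $N$ grows, and we do not know whether this can be avoided on the cubic grid. Also, the two bounds in Theorem 3(a) match only for bounded $D$ and $\varepsilon\le N^{-a}$ with fixed $a>0$. They leave open whether a general protocol can learn arbitrarily long chains from one ancilla with $\varepsilon$, $D$ and $T$ all fixed.

## Appendix A: Error of the reshaped evolution

We include the telescoping argument of [1]. Put $\tau=t/r$ and $H_U=U^\dagger HU$, and define
$$\mathcal T(B)=\mathbb E\,e^{i\tau H_U}Be^{-i\tau H_U},\qquad\mathcal T_0(B)=e^{i\tau H_{\rm eff}}Be^{-i\tau H_{\rm eff}}.$$
Both maps are contractions in operator norm, and they agree to first order in $\tau$. Taylor's theorem gives
$$\|(\mathcal T-\mathcal T_0)B\|\le\frac{\tau^2}2\Big(\max_U\|[H_U,[H_U,B]]\|+\|[H_{\rm eff},[H_{\rm eff},B]]\|\Big).$$

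The right side is always $\mathcal O(N^2\tau^2\|B\|)$. If $B$ is even and supported on one cell, it is $\mathcal O(\tau^2\|B\|)$, because $U$ acts cell by cell and the degree is bounded. The map $\mathcal T_0$ preserves that support. Both bounds in Section II C now follow from
$$\mathcal T^r-\mathcal T_0^r=\sum_{k=1}^r\mathcal T^{r-k}(\mathcal T-\mathcal T_0)\mathcal T_0^{k-1}.$$

## Appendix B: Root-mean-square error and bias of the phase estimator

We prove Lemma 2 by combining the schedule of [20] with random phase offsets, a known way to remove bias [26].

For $k=0,\dots,K$, put $t_k=2^{-k}/\eta$ and draw an independent uniform angle $\alpha_k$. Take $120(k+1)$ samples at each of $\varphi=\alpha_k$ and $\varphi=\alpha_k+\pi/2$, with averages $\bar X_k$ and $\bar X_k'$. This uses $\mathcal O(K^2)$ samples and time $\mathcal O(1/\eta)$.

Set $\vartheta_k=\alpha_k+\arg(\bar X_k+i\bar X_k')$, with $\arg0=0$. Let $z_k\in(-\pi,\pi]$ be $\vartheta_k-xt_k$ modulo $2\pi$, and call level $k$ *bad* if $|z_k|\ge\pi/3$. If both averages are within $1/2$ of their ideal means, then $|z_k|\le\pi/4$. By the Azuma–Hoeffding inequality, level $k$ is bad with probability at most
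$$4e^{-120(k+1)/32}\le8^{-(k+1)}.$$

Let $t_K\hat x_K$ be the representative of $\vartheta_K$ in $(-\pi,\pi]$. For $k<K$, let $\hat x_k$ be the point of $(\vartheta_k+2\pi\mathbb Z)/t_k$ closest to $\hat x_{k+1}$. The output is $\hat x_0$.

Write $u_k=t_k(\hat x_k-x)$, so the final error is $\eta u_0$. For $k<K$,
$$u_k\text{ is the point of }z_k+2\pi\mathbb Z\text{ closest to }2u_{k+1}.\tag{B1}$$

Since $|xt_K|\le1$, we have $|u_K|\le\pi+1$, and $u_K=z_K$ unless level $K$ is bad. By induction, $u_k=z_k$ if no level $j\ge k$ is bad. If $k$ is the largest bad level, then $|u_k|<2\pi$. The inequality $|u_j|\le2|u_{j+1}|+\pi$ then gives $|u_0|\le3\pi2^k$. Therefore
$$\mathbb Eu_0^2\le\frac{\pi^2}9+\sum_{k\ge0}9\pi^24^k8^{-(k+1)}=\mathcal O(1).$$

Now suppose the samples are independent, equal to $\pm1$, and have exact means. The angle $y=xt_k-\alpha_k$ is uniform, and $(y,\bar X_k,\bar X_k')$ has the same law as $(-y,\bar X_k,-\bar X_k')$. So the $z_k$ are independent and symmetric. They also have densities, so ties in (B1) have probability zero.

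Run (B1) from $\tilde u_K=z_K$ instead of $u_K$. The result $\tilde u_0$ is an odd function of $(z_0,\dots,z_K)$ and has mean zero. It equals $u_0$ unless level $K$ is bad, and both are bounded by $3\pi2^K$. Hence
$$|\mathbb Eu_0|\le6\pi2^K8^{-(K+1)}=\mathcal O(4^{-K}).\qquad∎$$
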